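# Convergence-Zone Episodic Memory: Asymptotic Capacity of Simple Recall and a Limit for All Retrieval Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A convergence-zone memory stores an episode in one step, by connecting one unit in each of $t$ feature maps to a random set of $m$ units in a binding layer. Its capacity has so far been known only through numerical lower bounds and simulations. This paper determines it asymptotically for the fully connected model with independent uniform patterns. Let each map have $f$ units and the binding layer $n$ units, where $n\le f$ and $n$ outgrows every power of $\ln f$. Let $c$ features serve as cues, with $2\le c<t$ fixed. With the best $m$, the capacity of the standard retrieval rule is asymptotic to $f(\gamma_{c+1}n/\ln f)^{c/(c+1)}$ for an explicit constant $\gamma_{c+1}$. Retrieving the missing features jointly gives a capacity of order $f(n/\ln f)^{1-1/t}$. At 99% confidence, no rule that sees only the weights and the cues can asymptotically exceed this capacity by a factor of 4. A finite-size bound is also proved. For the two published hippocampal configurations, with $m$ retuned, it raises the guaranteed capacity from $1.5\times10^4$ to $10^6$ and from $0.85\times10^8$ to $10^9$ patterns.

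## 1 Introduction

An episode is experienced once and can later be recalled from a few of its parts. Damasio (1989) proposed that the parts remain in separate perceptual areas, and that a convergence zone records which of them belong together. Moll and Miikkulainen (1997) turned this proposal into a neural network model of the hippocampus, in which feature maps are linked to a sparsely active binding layer by binary weights.

Their main result is a procedure that combines Chernoff and martingale inequalities into a lower bound on capacity for given parameter values. It leaves several questions open. The procedure neglects the dependencies that arise when patterns share features, and its bound is 25 times smaller than the simulated capacity in their main example. It gives no formula for how capacity scales, and there is no upper bound. It is therefore also unknown how much could be gained by reading the same weights in a better way.

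This paper addresses these questions for the fully connected model with independent uniform patterns. There are $t$ maps of $f$ units, $n$ binding units, and $c$ cues. The first three results concern the limit $f\to\infty$, with $2\le c<t$ fixed, $n\le f$, and $n$ growing faster than every power of $\ln f$.

1. The original retrieval rule has capacity $(1+o(1))f(\gamma_{c+1}n/\ln f)^{c/(c+1)}$. It is attained with binding patterns whose size is proportional to $\ln f$.
2. If the missing features are retrieved jointly, the exponent $c/(c+1)$ becomes $1-1/t$. This is a gain by a power of $n/\ln f$ whenever two or more features are missing.
3. Joint retrieval is optimal up to a constant factor among all rules based on the weights and the cues, whatever their computational cost.
4. An explicit error bound holds at every finite size, with all dependencies taken into account. With the size of the binding pattern retuned, it improves the two published hippocampal capacity bounds by factors of more than 66 and 11.

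## 2 Outline of the Model

Write $[f]=\{1,\dots,f\}$. The memory stores $p$ feature patterns $x_i=(x_{i1},\dots,x_{it})$, each uniform on $[f]^t$. Pattern $i$ receives a *binding pattern* $B_i$, a uniform $m$-element subset of $[n]$. All these choices are independent. The weight between unit $u$ of map $a$ and binding unit $b$ is 1 if $b$ lies in the *binding constellation*

$$C(a,u)=\bigcup_{i:\,x_{ia}=u}B_i,$$

and 0 otherwise. The array of weights is denoted by $W$, and $\mathbf x=(x_1,\dots,x_p)$.

By symmetry, the pattern to be retrieved may be taken to be $x_1$. Its first $c$ features are the cues, where $2\le c<t$, and the remaining maps are the *target maps*. A *retrieval rule* is any function of $W$ and the cues, possibly randomized. The probability that it returns all $t-c$ missing features correctly is $p_{\rm success}$.

For a tuple $y$ of units from distinct maps, the *score* $N(y)$ is the size of the intersection of their constellations. Two rules are based on it.

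- **Simple recall** is the rule of Moll and Miikkulainen (1997). In each target map separately, it selects the unit that has the highest score together with the cues.
- **Joint recall** selects the completion of the cues to all $t$ maps that has the highest score. It examines $f^{t-c}$ candidates.

Both rules fill in groups of $g$ maps at a time, with $g=1$ and $g=t-c$ respectively, and so both score tuples of length $k=c+g$. The results below hold however ties are broken.

The *capacity* of a rule at confidence $\alpha\in(0,1)$ is the largest $p$ for which some $m$ gives $p_{\rm success}\ge\alpha$. The capacities of the two rules are $p^*_{\rm simple}$ and $p^*_{\rm joint}$, and the largest capacity of any rule is $p^*_{\rm opt}$.

All asymptotic statements refer to the regime

$$c,t\text{ fixed},\qquad f\to\infty,\qquad n\le f,\qquad \frac{\ln n}{\ln\ln f}\to\infty. \tag{1}$$

Put $L=\ln f$. Under (1), every power of $L$ is negligible compared with every positive power of $n$. "With high probability" means with probability tending to 1.

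## 3 Probabilistic Formulation

Let

$$\rho=\frac mn,\qquad \nu=\frac pf,\qquad \lambda=\rho\nu,\qquad q=1-e^{-\lambda}.$$

A feature unit carries $\nu$ patterns on average, and about a fraction $q$ of the weights are 1. For $k\ge3$ define

$$\Lambda_k=n\nu^{-k/(k-1)},\qquad \mu_k=n\lambda^k=\frac{m^k}{\Lambda_k^{k-1}},\qquad d_k=\frac{\mu_k}m. \tag{2}$$

For small $\lambda$, the quantity $\mu_k$ is the score that $k$ unrelated units obtain by chance, so $d_k$ is a noise-to-signal ratio. The parameter $\Lambda_k$ does not involve $m$, and it satisfies

$$p=f\left(\frac n{\Lambda_k}\right)^{1-1/k},\qquad \frac n\nu=n^{1/k}\Lambda_k^{1-1/k}. \tag{3}$$

The chance that noise makes up for the signal will be governed by

$$\phi(d)=\int_0^1\ln\left(1+\frac vd\right)dv=(1+d)\ln\left(1+\frac1d\right)-1 .$$

This function is decreasing, and $\phi(d/\theta)\le\theta\phi(d)$ for $\theta\ge1$. Hence $d'\sim d$ implies $\phi(d')\sim\phi(d)$. Since also $\phi(d)\le 1/(2d)$, the product $d^{1/(k-1)}\phi(d)$ tends to 0 at both ends of $(0,\infty)$. Define

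$$\gamma_k=\max_{d>0}\,d^{1/(k-1)}\phi(d),$$

and let $d_k^*$ be a maximizer. For example, $\gamma_3\approx0.520$ and $\gamma_4\approx0.821$. By (2), for every $m$,

$$m\,\phi(d_k)=\Lambda_k\,d_k^{1/(k-1)}\phi(d_k)\le\gamma_k\Lambda_k. \tag{4}$$

Let $C'(a,u)$ be the constellation formed by patterns $2,\dots,p$ alone. For a fixed $b$, the events $b\in B_i$ are independent and have probability $\rho$. Different binding units are dependent, but in a favorable direction (appendix A.1):

**Lemma 1.** *Condition on $\mathbf x$ and $B_1$. For each $b\in[n]$, let $\xi_b\in\{0,1\}$ be a nondecreasing function of the indicators of $b\in B_i$, $i\ge2$. Then $\mathrm E\prod_{b\in A}\xi_b\le\prod_{b\in A}\mathrm E\xi_b$ for every $A\subseteq[n]$. The sum $\xi=\sum_b\xi_b$ has variance at most $\min(\mathrm E\xi,\,n-\mathrm E\xi)$.*

The typical sizes of constellations follow (appendix A.2):

**Lemma 2.** *Assume (1), $3\le k\le t$, $\Lambda_k=\Theta(L)$ and $\lambda\le0.4\ln n$. Then*

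$$p=o(f^2),\qquad m=O(n^{1/3}L^2),\qquad nq^{k-1}/m\ge n^{1/k}L^{-O(1)}.$$

*With high probability:*

*(i) no other pattern agrees with $x_1$ in two of the maps $1,\dots,k$;*

*(ii) $\left|\bigcap_{a\in S}C'(a,x_{1a})\setminus B_1\right|\sim nq^{|S|}$ for each nonempty $S\subseteq[k]$ with $nq^{|S|}\to\infty$;*

*(iii) $n-|C(a,x_{1a})|\sim n(1-q)$ for each $a\le k$.*

## 4 Lower Bound for Memory Capacity

The lower bound is derived for both rules at once, in three steps. Unusual configurations of features are excluded first, the score of one wrong candidate is bounded next, and the error probabilities are then added. It suffices to examine the group of maps $c+1,\dots,k$.

### 4.1 Loads and overlaps

Choose integers $1\le D_1\le D_2$ and $2\le h\le c$. Call $\mathbf x$ *regular* if, among patterns $2,\dots,p$,

- at most $D_1$ are stored on each cue unit,
- at most $D_2$ are stored on each unit of a target map, and
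- none agrees with $x_1$ in $h$ cues.

Let $T(D)$ be the probability that a binomial variable with parameters $p$ and $1/f$ exceeds $D$. A union bound gives

$$\mathrm P(\mathbf x\text{ is not regular})\le cT(D_1)+(t-c)fT(D_2)+\binom ch pf^{-h}. \tag{5}$$

Put $q_j=1-(1-\rho)^{D_j}$ for $j=1,2$, and $\bar\mu=nq_1^cq_2^g$.

### 4.2 Score of a rogue candidate

Condition on a regular $\mathbf x$ and on $B_1$. Let $y\in[f]^k$ be a *rogue* candidate, that is, one that contains the cues but differs from $(x_{11},\dots,x_{1k})$. For $i\ge2$ let $S_i=\{a\le k:x_{ia}=y_a\}$. Regularity implies $|S_i|\le h-1+g$. The patterns in

$$\mathcal O=\{i\ge2:\ 2\le|S_i|\le h-1+g\}$$

are the ones that make the constellations of $y$ dependent. Their effect is measured by

$$V_y=\prod_{i\in \mathcal O}\left(1+\rho q_1^{-|S_i|}\right).$$

Let $\xi_b$ indicate that $b$ lies in all $k$ constellations of $y$. If $b\in B_1$, then $\xi_b=1$ requires $b\in C'(a,y_a)$ in a map where $y_a\ne x_{1a}$. Hence $\mathrm E\xi_b\le q_2$.

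If $b\notin B_1$, condition also on $\mathcal O_b=\{i\in \mathcal O:b\in B_i\}$. Each position outside $\bigcup_{i\in \mathcal O_b}S_i$ must be connected to $b$ by a pattern with $|S_i|=1$. These events are independent across positions. Each has probability at most $q_1$ for a cue and at most $q_2$ for a target. Since $q_1\le q_2\le1$, the conditional probability of $\xi_b=1$ is at most $q_1^cq_2^g\prod_{i\in \mathcal O_b}q_1^{-|S_i|}$. Averaging over $\mathcal O_b$ gives $\mathrm E\xi_b\le V_y\bar\mu/n$.

Now apply Lemma 1 to every $m$-element subset of $[n]$, grouping the subsets by the number $j$ of their elements outside $B_1$. Because $V_y\ge1$,

$$\mathrm E\binom{N(y)}m\le V_y^m\sum_{j=0}^m\binom mjq_2^{m-j}\frac{\bar\mu^j}{j!}.$$

For any integer $\tau\ge m$, Markov's inequality therefore gives

$$\mathrm P(N(y)\ge\tau\mid\mathbf x,B_1)\le V_y^mF,\qquad F=\binom\tau m^{-1}\sum_{j=0}^m\binom mjq_2^{m-j}\frac{\bar\mu^j}{j!}. \tag{6}$$

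It remains to average over $x_2,\dots,x_p$, with $x_1$ and $y$ fixed. Dropping the restriction to regular $\mathbf x$ can only increase the average of $V_y^m$. The sets $S_i$ are then independent, with $\mathrm P(|S_i|=s)\le\binom ksf^{-s}$. Hence

$$\mathrm EV_y^m\le e^\Delta,\qquad \Delta=p\sum_{s=2}^{h-1+g}\binom ksf^{-s}\left[(1+\rho q_1^{-s})^m-1\right]. \tag{7}$$

### 4.3 Obtaining the lower bound

Let $N_0=N(x_{11},\dots,x_{1k})$ be the correct score. The group is retrieved correctly if $N_0\ge\tau$ and every rogue score is below $\tau$. There are fewer than $f^g$ rogues in each of the $(t-c)/g$ groups, so (5)–(7) prove the following.

**Theorem 1.** *For all $n,f,p,m$ and $2\le c<t$, and all $D_1,D_2,h,\tau$ as above, simple recall ($g=1$) and joint recall ($g=t-c$) satisfy*

$$1-p_{\rm success}\le cT(D_1)+(t-c)fT(D_2)+\binom chpf^{-h}+\frac{t-c}g\left[\mathrm P(N_0<\tau)+f^ge^\Delta F\right].$$

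*Since $N_0\ge m$, the term $\mathrm P(N_0<\tau)$ vanishes when $\tau=m$.*

In large memories the bound reduces to a single condition.

**Proposition 1.** *Assume (1), $m=\Theta(L)$ and $d_k\to d\in(0,\infty)$. If $m\phi(d)\ge(1+\epsilon)gL$ for a fixed $\epsilon>0$, then $p_{\rm success}\to1$.*

*Proof.* By (2), $\Lambda_k=\Theta(L)$ and $\lambda=(d_km/n)^{1/k}=o(1/L)$, so Lemma 2 applies. Take $h=2$ and $D_1=D_2=\lceil\nu+\nu^{2/3}\rceil$. The Chernoff bound gives $T(D_j)\le e^{-\nu^{1/3}/3}=o(1/f)$, and $p=o(f^2)$. The first three terms in Theorem 1 thus tend to 0.

Next, $q_j\sim\lambda$ and $\bar\mu\sim dm$. In (7), $s\le g+1\le k-1$ and $\rho=\lambda^k/d_k$. So $\rho q_1^{-s}=O(\lambda)=o(1/m)$, and $\Delta\to0$.

Fix $d'\in(0,d)$ and let $\tau=m+\lceil d'm\rceil$. Lemma 2(ii) with $S=[k]$ gives $\mathrm P(N_0<\tau)\to0$. Using $m!/j!\le m^{m-j}$,

$$F\le\frac{(\bar\mu+mq_2)^m}{\prod_{i=1}^m(d'm+i)}\le\exp\left(m\left[\ln\frac d{d'}-\phi(d')+o(1)\right]\right).$$

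If $d'$ is close enough to $d$, then $f^gF\to0$. $\square$

## 5 Upper Bound for Any Retrieval Rule

Counting the $tfn$ weights shows only that the capacity is $O(fn/L)$. The true limit is much lower, because most of the variation in the weights is due to the random binding patterns. This section bounds the part that is informative about the features. Entropy $\mathrm H$ and mutual information $\mathrm I$ are measured in nats.

### 5.1 From retrieval to information

The missing features are uniform on $f^{t-c}$ values and independent of the cues. The information that $W$ and the cues provide about them is therefore at most $\mathrm I(x_1;W)$. The patterns are independent and play symmetric roles, so $p\,\mathrm I(x_1;W)\le \mathrm I(\mathbf x;W)$. By Fano's inequality, every rule satisfies

$$p_{\rm success}\le\frac{\mathrm I(\mathbf x;W)/p+\ln2}{(t-c)L}. \tag{8}$$

### 5.2 Information in the weights

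List each $B_i$ in a uniformly random order. Number the $J=pm$ entries so that entry $j=(l-1)p+i$ is the $l$th unit of $B_i$. Write $i(j)=i$ and $l(j)=l$, and call that unit $\beta_j$. Define the counts

$$K_j(b)=\#\{j'\le j:\beta_{j'}=b\},\qquad M_j(b,a,u)=\#\{j'\le j:\beta_{j'}=b,\ x_{i(j')a}=u\}.$$

The array $M_j$ determines $K_j$, and $M=M_J$ determines $W$. Let

$$w_j(b)=\frac{K_j(b)}j\prod_{a=1}^t\frac{f\,M_j(b,a,x_{i(j)a})}{K_j(b)},\qquad Z_j=\sum_bw_j(b),$$

where $w_j(b)=0$ if $K_j(b)=0$. The next lemma is proved by undoing the storage one entry at a time.

**Lemma 3.** *For all values of the parameters,*

$$\mathrm I(\mathbf x;W)\le p\ln\frac{n^m}{n(n-1)\cdots(n-m+1)}+\sum_{j=1}^J\ln \mathrm EZ_j. \tag{9}$$

*Moreover, with $b$ ranging over the first $l(j)$ units of $B_{i(j)}$,*

$$\mathrm E(Z_j\mid\beta)\le1+\frac1j\sum_b\sum_{s=1}^t\binom tsf^sK_j(b)^{1-s}. \tag{10}$$

*Proof.* Let $Q$ be the distribution that $M$ would have if each of the $J$ entries had its own independent uniform binding unit and feature pattern. Then

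$$Q(M)=\frac{J!}{n^J\prod_bK_J(b)!}\ \prod_{b,a}\frac{K_J(b)!}{f^{K_J(b)}\prod_uM(b,a,u)!}.$$

As $j$ runs from 1 to $J$, each count rises by steps of 1 to its final value. Consequently

$$\prod_jK_j(\beta_j)=\prod_bK_J(b)!,\qquad \prod_jM_j(\beta_j,a,x_{i(j)a})=\prod_{b,u}M(b,a,u)!,$$

and so

$$Q(M)\prod_jw_j(\beta_j)=n^{-J}. \tag{11}$$

Given $M$ and $\mathbf x$, guess $\beta_J,\beta_{J-1},\dots,\beta_1$ as follows. At stage $j$, choose $b$ with probability $w_j(b)/Z_j$, computed from the current counts, and subtract pattern $i(j)$ from the counts of $b$. Stop if $Z_j=0$. This defines a sub-probability distribution $G(\cdot\mid M,\mathbf x)$, which gives the true sequence the probability $\prod_jw_j(\beta_j)/Z_j$.

The sequence $\beta$ is independent of $\mathbf x$, and the two together determine $M$. Hence $\mathrm P(M\mid\mathbf x)=\mathrm P(\beta)/\mathrm P(\beta\mid M,\mathbf x)$. Using the nonnegativity of relative entropy twice,

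$$\mathrm I(\mathbf x;W)\le \mathrm I(\mathbf x;M)\le \mathrm E\ln\frac{\mathrm P(M\mid\mathbf x)}{Q(M)}\le \mathrm E\ln\frac{\mathrm P(\beta)}{Q(M)\,G(\beta\mid M,\mathbf x)}.$$

By (11), the last fraction equals $n^J\mathrm P(\beta)\prod_jZ_j$. Since $\mathrm P(\beta)=[n(n-1)\cdots(n-m+1)]^{-p}$, Jensen's inequality gives (9).

For (10), condition on $\beta$. The $t$ factors of $w_j(b)$ are then independent, and the $K=K_j(b)$ entries at $b$ come from distinct patterns. If pattern $i(j)$ is not among them, each factor has mean 1. If it is, each factor has mean $1+(f-1)/K\le1+f/K$. Now sum over $b$, use $\sum_bK_j(b)=j$, and expand $(1+f/K)^t-1$. $\square$

### 5.3 Obtaining the upper bound

The dominant term of (10) is about $(\Lambda_t/l(j))^{t-1}$. Summing over $j$ therefore leads to the constant

$$\Gamma_t=\int_0^\infty\ln(1+v^{1-t})\,dv=\frac{\pi}{\sin(\pi/(t-1))},$$

which is finite because $t\ge3$.

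**Proposition 2.** *Assume (1) and $\Lambda_t\le AL$ for a constant $A>0$. For every choice of $m$ and every retrieval rule,*

$$p_{\rm success}\le\frac{\Gamma_tA}{t-c}+o(1).$$

*If in addition $\lambda>0.4\ln n$, then $p_{\rm success}\to0$.*

*Proof.* By (3), $n/\nu=O(n^{1/3}L)$. Suppose first that $\lambda>0.4\ln n$. A weight is 0 with probability $(1-\rho/f)^p\le e^{-\lambda}$, so its entropy is at most $(1+\lambda)e^{-\lambda}$. Thus

$$\frac{\mathrm I(\mathbf x;W)}p\le\frac{\mathrm H(W)}p\le\frac{tn}\nu(1+\lambda)e^{-\lambda}=O(n^{1/3-0.4}L^2)\to0.$$

If $\lambda\le0.4\ln n$, evaluating Lemma 3 gives $\mathrm I(\mathbf x;W)/p\le(\Gamma_tA+o(1))L$ (appendix A.3). In both cases (8) completes the proof. $\square$

## 6 Upper Bound for Simple Recall

For simple recall, the condition in Proposition 1 cannot be weakened. The proof finds many rogue units whose constellations are conditionally independent, and shows that one of them beats the correct unit.

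**Proposition 3.** *Assume (1) and let $k=c+1$. If $\Lambda_k=O(L)$ and $m\phi(d_k)\le(1-\epsilon)L$ for a fixed $\epsilon>0$, then simple recall has $p_{\rm success}\to0$.*

*Proof.* It is enough to show that retrieval fails in map $k$, and subsequences may be taken freely. The first $k$ maps form a memory of their own. Proposition 2, applied to it, settles the cases $\Lambda_k=o(L)$ and $\lambda>0.4\ln n$. The hypotheses of Lemma 2 may therefore be assumed.

Let $X$ be the intersection of the cue constellations. Put $s=|X|$, $z_u=|C'(k,u)|$, and $z=z_{x_{1k}}$. By Lemma 2, $m=o(nq^c)$ and $m=o(n(1-q))$, and with high probability

$$s\sim nq^c,\quad z\sim nq,\quad n-z\sim n(1-q),\quad n-s\ge(1-o(1))\,n(1-q). \tag{12}$$

Call a unit of map $k$ *clean* if no pattern $i\ge2$ stored on it shares a cue with $x_1$. The expected number of units that are not clean is at most $c\nu=o(f)$. By Lemma 2(i), the correct unit is clean with high probability.

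Fix $\delta\in(0,1)$. The correct unit $x_{1k}$ is uniform and independent of the list $(z_u)$. With probability at least $1-\delta$, at least $\delta f$ units therefore have $z_u\ge z$. Altogether, with probability at least $1-\delta-o(1)$, the estimates (12) hold, the correct unit is clean, and at least $\delta f/2$ clean rogue units have $z_u\ge z$.

Condition on $\mathbf x$, on $B_1$, on the binding patterns stored on units that are not clean, and on all the sizes $z_u$. These data determine $X$ and the event just described. Assume that the event occurs. The sets $C'(k,u)$ of the clean units are built from disjoint collections of binding patterns. They are thus conditionally independent, and each is uniform among the sets of its size.

Write $\mathrm{HYP}(s,z,n)$ for the distribution of the overlap between a fixed $s$-element subset and a uniform $z$-element subset of $[n]$. The correct score is $m+Y$, where $Y$ has distribution $\mathrm{HYP}(s-m,z,n)$. There are also at least $\delta f/2$ independent rogue scores, each stochastically at least as large as a variable $R$ with distribution $\mathrm{HYP}(s,z,n)$. Appendix A.4 shows that, with high probability, one of them strictly exceeds $m+Y$. Hence $\limsup p_{\rm success}\le\delta$, and $\delta$ was arbitrary. $\square$

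## 7 Obtaining the Capacity

The three propositions combine into the main result.

**Theorem 2.** *Assume (1) with $2\le c<t$, and fix $\alpha\in(0,1)$. Then*

$$p^*_{\rm simple}=(1+o(1))\,f\left(\frac{\gamma_{c+1}\,n}{\ln f}\right)^{c/(c+1)} \tag{13}$$

*and*

$$(1-o(1))\,f\left(\frac{\gamma_t\,n}{(t-c)\ln f}\right)^{1-1/t}\le p^*_{\rm joint}\le p^*_{\rm opt}\le(1+o(1))\,f\left(\frac{\Gamma_t\,n}{\alpha(t-c)\ln f}\right)^{1-1/t}. \tag{14}$$

*For $\alpha\ge0.99$, the limiting ratio of the two outer expressions in (14) is less than 4.*

*Proof.* Fix $\epsilon\in(0,1)$. For the lower bounds, take $m=\lceil(1+\epsilon)gL/\phi(d_k^*)\rceil$, and let $p$ be the integer part of the value at which $d_k=d_k^*$. Proposition 1 gives $p_{\rm success}\to1$, and (4) gives $\Lambda_k\sim(1+\epsilon)gL/\gamma_k$.

For the upper bound in (13), let $k=c+1$ and $\Lambda_k\le(1-\epsilon)L/\gamma_k$. By (4), Proposition 3 applies whatever $m$ is. For the upper bound in (14), apply Proposition 2 with $A=(1-\epsilon)\alpha(t-c)/\Gamma_t$. Both propositions allow arbitrary sequences of $p$ and $m$, so their conclusions are uniform in these parameters. Equation (3) converts the bounds on $\Lambda_k$ into bounds on $p$. Letting $\epsilon\to0$ gives (13) and (14).

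Finally, $\phi(d)\ge\ln(1/d)-1$, and the choice $d=e^{-t}$ gives $\gamma_t\ge(t-1)e^{-t/(t-1)}$. With $\theta=\pi/(t-1)$, the limiting ratio is thus at most $e\,(\theta/(\alpha\sin\theta))^{1-1/t}$. For $\alpha\ge0.99$ this is below 3.71 when $t=3$ and below 3.33 when $t\ge4$. $\square$

## 8 Example: The Hippocampal Configurations

Moll and Miikkulainen (1997) considered two configurations at 99% confidence, both with $m=150$:

- a coarse-grained one ($f=17{,}000$, $n=11{,}500$, $t=4$, $c=3$), with a lower bound of $1.5\times10^4$ patterns;
- a fine-grained one ($f=10^6$, $n=10^5$, $t=15$, $c=10$), with a lower bound of $0.85\times10^8$ patterns.

The table evaluates Theorem 1 for simple recall with $h=3$ and $\tau=m$, using the estimates in appendix A.5. Entries from $\Delta$ downward are upper bounds. The term $\binom c3pf^{-3}$ is below $10^{-6}$ in every column.

| | Coarse | Fine | Fine |
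|---|---|---|---|
| $m$ | 10 | 150 | 36 |
| $p$ | $10^6$ | $3\times10^8$ | $10^9$ |
| $D_1,\ D_2$ | 85, 102 | 364, 414 | 1119, 1204 |
| $q_1,\ q_2$ | 0.07128, 0.08491 | 0.42097, 0.46284 | 0.33163, 0.35178 |
| $\bar\mu$ | 0.3536 | 8.091 | 0.5660 |
| $\Delta$ | 0.25 | 0.05 | 0.01 |
| $F$ | $1.82\times10^{-7}$ | $6.1\times10^{-10}$ | $8.8\times10^{-11}$ |
| $cT(D_1)$ | 0.0017 | 0.0017 | 0.0011 |
| $(t-c)fT(D_2)$ | 0.0021 | 0.0011 | 0.0010 |
| $(t-c)fe^\Delta F$ | 0.0040 | 0.0033 | 0.0005 |
| $1-p_{\rm success}$ | 0.008 | 0.007 | 0.003 |

The coarse-grained network thus provably holds a million patterns. This exceeds even the 375,000 that were observed in simulations with $m=150$. The gain depends on retuning $m$: in this network, $\Delta$ is too large at $m=150$ for Theorem 1 to be useful. In the fine-grained network, the guarantee improves by a factor of 3.5 with no parameter changed, and by a factor of more than 11 with $m=36$.

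## 9 Discussion

### 9.1 Size of the binding pattern

In the configurations that Moll and Miikkulainen examined, the best $m$ was a few percent of $n$. In regime (1) the relevant scale is instead $\ln f$. Suppose simple recall succeeds with probability at least $\alpha$ at a fixed fraction of the capacity (13). Then $\Lambda_k=\Theta(L)$, and Proposition 3 forces $m\phi(d_k)\ge(1-o(1))L$. By the identity in (4), $d_k$ stays bounded away from 0 and $\infty$, so $m=\Theta(\ln f)$.

### 9.2 Progressive recall

Progressive recall feeds retrieved features back as new cues (Gardner-Medwin 1976). Its capacity in this model was left open. It is a retrieval rule in the sense of section 2, so (14) bounds it from above. When one feature is missing, simple and joint recall coincide. At 99% confidence, no iterative scheme can then asymptotically gain a factor of 4 over simple recall.

## 10 Related Work

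### 10.1 Sparse associative memories

The closest earlier result is the lower bound of Moll and Miikkulainen (1997). The model, the notions of constellation and rogue unit, and the plan of bounding loads before intersections are theirs.

The storage rule goes back to Willshaw et al. (1969), and the benefit of logarithmically sparse codes in their network is classical (Palm 1980). Gripon et al. (2016) proved a sharp threshold of order $N^2/(\ln N)^2$ for one-step winner-take-all retrieval in a Willshaw network of $N$ units, using positive association to handle dependencies. Löwe and Vermet (2026) proved stability bounds for higher-order versions. In those networks the active units of a pattern are connected to each other directly. Here they are connected through a hidden random code, which changes the order of the capacity. By (14), the retrievable information per weight is $O((\ln f/n)^{1/t})$, whereas a Willshaw network can retain a constant amount. Searching over the completions of a cue, as joint recall does, is familiar from maximum-likelihood associative memories (Gripon and Rabbat 2013).

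### 10.2 Entropy methods and hypergraph reconstruction

Revealing a hidden structure one element at a time, and bounding the entropy of each step, is the method of Radhakrishnan (1997) and Linial and Luria (2013). Lemma 3 adapts it, with guessing weights chosen so that they cancel against $Q$. Bresler et al. (2024) study when a random hypergraph can be recovered from its graph projection. In their problem the pairs within a hyperedge are observed, while the present model contains no direct connection between two features.

## 11 Future Work

The constant in $p^*_{\rm opt}$ is not determined here, and closing the gap in (14) is the most immediate problem. A second question is whether the exponent $1-1/t$ can be reached with much less work than a search over $f^{t-c}$ candidates. Finally, the analysis does not cover sparse connectivity or correlated features, and Theorem 2 does not cover binding layers larger than a feature map.

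## 12 Conclusion

In regime (1), the capacity of the convergence-zone memory under simple recall has a closed asymptotic form, with an exponent set by the number of cues. Under the best possible retrieval rule the exponent is set by the total number of maps, and comparing intersections of constellations is enough to attain it. At the sizes proposed for the hippocampus, suitably small binding patterns give a guaranteed capacity more than ten times the earlier bounds.

## A Probability Theory Background and Proofs

### A.1 Distributions and bounds

*Chernoff bounds.* Let $Y$ be a sum of independent indicators with mean $\omega$, and let $0<\eta\le1$. Then $\mathrm P(Y\ge(1+\eta)\omega)\le e^{-\eta^2\omega/3}$ and $\mathrm P(Y\le(1-\eta)\omega)\le e^{-\eta^2\omega/2}$.

*Fano's inequality* (Cover and Thomas 1991). If $U$ is uniform on $r$ values, a guess based on an observation $U'$ is correct with probability at most $(\mathrm I(U;U')+\ln2)/\ln r$.

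*Hypergeometric distribution.* $\mathrm{HYP}(s,z,n)$ has mean $sz/n$ and variance

$$\sigma^2=\frac{s(n-s)z(n-z)}{n^2(n-1)}.$$

It is the distribution of a sum of independent indicators (Vatutin and Mikhailov 1982). Its variance is thus at most its mean. By the Berry–Esseen theorem, its standardized distribution function is within $1/\sigma$ of the standard normal one.

*Proof of Lemma 1.* The following facts are from Joag-Dev and Proschan (1983). The membership indicators of a uniform $m$-element subset are negatively associated. This property is preserved under unions of independent families, and under taking nondecreasing functions of disjoint subfamilies. For nonnegative negatively associated variables, the mean of a product is at most the product of the means. This gives the first claim. In particular the covariances are nonpositive, so $\mathrm{Var}\,\xi\le\sum_b\mathrm E\xi_b(1-\mathrm E\xi_b)$, which gives the second. $\square$

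### A.2 Proof of Lemma 2

By (3), $\nu=\Theta((n/L)^{1-1/k})$. Since $n\le f$, this gives $p=o(f^2)$ and $m=\lambda n/\nu=O(n^{1/3}L^2)$.

Next, $nq^{k-1}/m=\nu q^{k-1}/\lambda$. If $\lambda>1$, this is $\Omega(\nu/L)$. If $\lambda\le1$, then $q\ge\lambda/2$ and $\lambda\ge\nu/n$, so it is $\Omega(\nu^{k-1}n^{2-k})$. Both expressions are at least $n^{1/k}L^{-O(1)}$.

Statement (i) fails with probability at most $\binom k2p/f^2\to0$.

Let $I_a$ be the number of other patterns stored on unit $x_{1a}$ of map $a$. With high probability, $|I_a-\nu|\le\nu^{2/3}$ for all $a\le k$. Then $(1-\rho)^{I_a}=e^{-\lambda(1+\eta_a)}$ with $\eta_a=O(\nu^{-1/3}+\rho)$. Both $\eta_a$ and $\lambda\eta_a$ tend to 0. Hence $\tilde q_a=1-(1-\rho)^{I_a}$ satisfies $\tilde q_a\sim q$ and $1-\tilde q_a\sim1-q$.

Condition on $B_1$ and on an $\mathbf x$ for which these estimates and (i) hold. By (i), the sets $C'(a,x_{1a})$ are independent. The quantity in (ii) therefore has mean $(n-m)\prod_{a\in S}\tilde q_a\sim nq^{|S|}$. The quantity in (iii) has mean $(n-m)(1-\tilde q_a)\sim n(1-q)\ge n^{0.6}$. By Lemma 1, each variance is at most the corresponding mean, and Chebyshev's inequality finishes the proof. $\square$

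### A.3 Evaluating the information bound

Assume $\Lambda_t\le AL$ and $\lambda\le0.4\ln n$. By (3), $n/\nu=O(n^{1/3}L)$ and $m=O(n^{1/3}L^2)$. Together with $n\le f$, these give

$$m^2/n\to0,\qquad m/\nu\to0,\qquad p/n\to\infty.$$

The first term of (9) is thus at most $pm^2/(n-m)=o(p)$.

Fix $\epsilon\in(0,1)$. If $j<\epsilon p$, then $l(j)=1$, and (10) gives $\mathrm EZ_j\le(1+f)^t$. These terms contribute at most $\epsilon pt\ln(1+f)$ to (9).

Let $j\ge\epsilon p$ and put $v=j/p$, so that $l(j)\le v+1$. Condition on the ordered list $B_{i(j)}$, and let $b$ be one of its first $l(j)$ units. Then $K_j(b)-1$ is a sum of independent indicators, one for each other pattern. Its mean is $\omega=(j-l(j))/n\sim j/n$, which tends to infinity. The Chernoff bound with $\eta=\omega^{-1/3}$, together with $K_j(b)\ge1$, gives

$$\mathrm EK_j(b)^{1-s}\le(1+o(1))(n/j)^{s-1},\qquad 1\le s\le t,$$

uniformly in $j$. Put $\zeta=nf/j$. Since $l(j)/j\le(1+1/v)/p$, inequality (10) yields

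$$\mathrm EZ_j\le1+(1+o(1))\,\frac{1+1/v}{\nu}\sum_{s=1}^t\binom ts\zeta^{s-1}.$$

The sum is at most $(1+\epsilon)\zeta^{t-1}$ plus a constant depending only on $\epsilon$ and $t$. Also, $\zeta^{t-1}/\nu=(\Lambda_t/v)^{t-1}$. For large $f$, therefore,

$$\ln \mathrm EZ_j\le\ln\left(1+(1+2\epsilon)\left(1+\frac1v\right)\left(\frac{AL}v\right)^{t-1}\right)+O(1/\nu).$$

The error terms add up to $O(pm/\nu)=o(p)$. The main term decreases in $v$, so its sum over $j$ is at most $p$ times its integral over $(0,\infty)$. After the substitution $v=ALu$, that integral is

$$AL\int_0^\infty\ln\left(1+(1+2\epsilon)\left(1+\frac1{ALu}\right)u^{1-t}\right)du=AL\left((1+2\epsilon)^{1/(t-1)}\Gamma_t+o(1)\right)$$

by dominated convergence. Hence

$$\limsup\frac{\mathrm I(\mathbf x;W)}{pL}\le\epsilon t+(1+2\epsilon)^{1/(t-1)}\Gamma_tA.$$

Letting $\epsilon\to0$ gives the bound used in Proposition 2. $\square$

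### A.4 The largest rogue score

The notation and conditioning are those of section 6. Put $\mu'=\mathrm ER=sz/n\sim nq^k$. After passing to a subsequence, one of the following cases holds.

**Case 1: $m^2=O(nq^k)$.** By (12), the variance of $R$ satisfies

$$\sigma^2\ge(1-o(1))\,nq^k(1-q)^2.$$

It tends to infinity. Indeed, if $\lambda\ge1$, then $\sigma^2=\Omega(n^{0.2})$. If $\lambda<1$, then $\sigma^2=\Omega(m^2)$, and $m^2=O(\mu_k)=O(m^k/\Lambda_k^{k-1})$ forces $m\to\infty$.

The mean of $m+Y$ exceeds $\mu'$ by $m(1-z/n)=O(\sigma)$. Its variance is $(1+o(1))\sigma^2$, because $m=o(s)$ and $m=o(n-s)$. For a large constant $\kappa$, Chebyshev's inequality gives $\mathrm P(m+Y>\mu'+\kappa\sigma)=O(\kappa^{-2})$. By the normal approximation, $\mathrm P(R>\mu'+\kappa\sigma)$ has a positive limit. With high probability, one of the $\delta f/2$ independent rogue scores thus exceeds $\mu'+\kappa\sigma$. Now let $\kappa\to\infty$.

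**Case 2: $nq^k=o(m^2)$.** Since $m^2=o(n)$, it follows that $q\to0$. Hence $q\sim\lambda$ and $\mu'\sim\mu_k=o(m^2)$. By (2), $m^{k-2}=o(L^{k-1})$. Therefore $m=O(L^2)$, $\mu_k=O(L^4)$, and $\lambda\mu_k\to0$.

Let $\eta=(\mu_k/m^2)^{1/4}$, which tends to 0, and let $r=\lfloor\mu'+(1+\eta)m\rfloor+1$. The mean and variance of $Y$ are at most $\mu'$, so

$$\mathrm P(m+Y\ge r)\le\frac{\mu'}{(\eta m)^2}\to0.$$

It remains to show that $f\,\mathrm P(R=r)\to\infty$.

By Lemma 2 and (12), $r^2=o(s)$ and $r^2=o(z)$. Hence

$$\begin{aligned}\mathrm P(R=r)&=\binom sr\prod_{j=0}^{r-1}\frac{z-j}{n-j}\ \prod_{j=0}^{s-r-1}\frac{n-z-j}{n-r-j}\\&\ge\frac1{r!}\left(\frac{(s-r)(z-r)}n\right)^r\left(1-\frac z{n-s}\right)^s=(1-o(1))\frac{e^{-\mu'}\mu'^{\,r}}{r!}.\end{aligned}$$

Pass to a further subsequence on which $m$ is bounded or tends to infinity. If $m$ is bounded, then $\mu'=\Theta(L^{1-k})$ and $r$ is bounded, so $\mathrm P(R=r)\ge L^{-O(1)}$.

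If $m\to\infty$, put $m'=r-\mu'$, so that $m'\sim m$ and $\mu'/m'\sim d_k$. Using $r!\le e\,r^{r+1/2}e^{-r}$,

$$\mathrm P(R=r)\ge\frac{1-o(1)}{e\sqrt r}\,e^{-m'\phi(\mu'/m')}=L^{-O(1)}e^{-(1+o(1))m\phi(d_k)}\ge f^{-1+\epsilon-o(1)}.$$

In either event $f\,\mathrm P(R=r)\to\infty$, so some rogue score reaches $r$ with high probability. $\square$

### A.5 Estimates used in the examples

The binomial probability of the value $j$ is at most $e^{-\nu+j/f}\nu^j/j!$. For $j\ge\nu$, the ratio of the probabilities of $j+1$ and $j$ is at most $\nu/(j+1)$. Summing a geometric series gives, for $D\ge\nu$,

$$T(D)\le\frac{e^{-\nu+(D+1)/f}\,\nu^{D+1}}{(D+1)!\,\bigl(1-\nu/(D+2)\bigr)}.$$

In the first column of the table, $F$ is obtained by adding the eleven terms of (6). For the other two, the inequality $\bar\mu^j/j!\le\theta^{-j}e^{\bar\mu\theta}$ gives $F\le(q_2+1/\theta)^me^{\bar\mu\theta}$ for every $\theta>0$. The values used are $\theta=5$ for $m=150$ and $\theta=12$ for $m=36$.
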